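# A Short Proof of the Transitivity Criterion for the Mapping Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The mapping kernel of Shin and Kuboyama compares two data objects by summing an underlying kernel over prescribed pairs of their components. Their main theorem states that this construction always yields a positive semidefinite kernel exactly when the prescribed pairs form a transitive system. The original proof rests on a lemma about block matrices, on the spectral theorem, and on two levels of case analysis. We prove the same theorem, in both directions and with no added hypothesis, from the definition of positive semidefiniteness alone. Sufficiency follows by regrouping one finite sum. Necessity follows by evaluating the same sum at one explicit function, and no cases arise.

## 1. Introduction

Many kernels for strings, trees and graphs are built by cutting each object $x$ into a finite set $\chi'_x$ of components and comparing components with a kernel $k$. Haussler (1999) showed that the *convolution kernel*

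$$K(x,y)=\sum_{(x',y')\in\chi'_x\times\chi'_y}k(x',y') \tag{1}$$

inherits positive semidefiniteness from $k$. Shin and Kuboyama (2008) kept only the pairs in a prescribed set $M_{x,y}\subseteq\chi'_x\times\chi'_y$, and called the result the *mapping kernel*:

$$K(x,y)=\sum_{(x',y')\in M_{x,y}}k(x',y'). \tag{2}$$

Their main theorem, stated precisely in 2.2, identifies transitivity of $\{M_{x,y}\}$ as the condition under which positive semidefiniteness is always inherited.

The contribution of this paper is a simpler proof of that theorem. The closest earlier arguments are the following.

- For sufficiency, Shin and Kuboyama (2008, Sections 4.1 and 4.2) adjoin a dummy component and encode the kernel in a block matrix. They then apply a proposition on blockwise traces, which they prove by orthogonal diagonalization and matrix factorization. They also remark, without details, that this direction can be derived from Haussler's theorem. A natural way to do so is to show that the indicator of a symmetric transitive relation is positive semidefinite, multiply it by $k$ using the Schur product theorem, and then apply Haussler's theorem.
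- For necessity, Shin and Kuboyama (2008, Section 4.3) list three forbidden submatrices and work out one of them. They build an underlying kernel from an eigenvector with a negative eigenvalue. They then distinguish three further cases, according to which data objects coincide.
- Positive semidefinite matrices with entries in $\{0,1\}$ are well understood (Letchford & Sørensen, 2012). In particular, Kriege et al. (2019) show that a $\{0,1\}$-valued positive semidefinite kernel induces a transitive relation. They first exclude two $2\times2$ submatrices, deduce that a violating triple consists of distinct points, and then test with the vector $(1,-1,1)$. Their lemma concerns a single binary kernel, whereas in a mapping kernel each Gram entry sums over many pairs of components.

We borrow from these works. The disjoint union of the component sets, its division into classes, a test kernel of rank one, and the summation of all entries of a Gram matrix all occur in (Shin & Kuboyama, 2008). The signs $(1,-1,1)$ are those of Kriege et al. (2019), and rounding a quadratic inequality at binary points is a standard device (Letchford & Sørensen, 2012).

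The simplification comes from two observations. First, each class contributes to the quadratic form of $K$ a term that is already a quadratic form of $k$. This removes the block-matrix proposition, and neither Schur's theorem nor Haussler's is needed in its place. Second, if the three signs are *added* to form one real function on the components, a single inequality forces transitivity, whichever components or objects coincide. This removes the eigenvectors, the forbidden submatrices and all the cases.

The mapping kernel is also treated in a journal version (Shin & Kuboyama, 2010) and extended to countable sums in (Shin, 2011). We have not examined the proofs in those two papers, so our comparison is with the arguments listed above.

## 2. The Mapping Kernel

This section fixes the meaning of positive semidefiniteness (2.1) and states the theorem (2.2).

### 2.1. The Positive Semidefinite Kernel

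A function $K:\chi\times\chi\to\mathbb R$ is *positive semidefinite* if it is symmetric and

$$\sum_{i,j=1}^n c_ic_jK(x_i,x_j)\ge0 \tag{3}$$

for all $n$, all $x_1,\dots,x_n\in\chi$ and all $c_1,\dots,c_n\in\mathbb R$. The points may repeat. It is enough to check Eq. (3) for distinct points, because the coefficients of equal points can be added together.

### 2.2. Definition and Main Theorem

In the formal version of Eq. (2), each object has its own map from its components to the domain of $k$, and the theorem quantifies over these maps as well as over $k$. The following example shows that necessity would fail without them.

**Example 1.** Let $\chi=\chi'_0=\chi'_1=\{0,1\}$ and $M_{x,y}=\{(y,x)\}$. Eq. (2) gives $K(x,y)=k(y,x)$, which is positive semidefinite whenever $k$ is. However, $(1,0)\in M_{0,1}$ and $(0,1)\in M_{1,0}$, while $(1,1)\notin M_{0,0}$.

The notions below are those of Shin and Kuboyama (2008).

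**Definition 1.** A *mapping system* $\mathcal M$ consists of a set $\chi$, a set $\chi'_x$ for each $x\in\chi$, and a finite set $M_{x,y}\subseteq\chi'_x\times\chi'_y$ for each $x,y\in\chi$, such that $(x',y')\in M_{x,y}$ implies $(y',x')\in M_{y,x}$.

**Definition 2.** $\mathcal M$ is *transitive* if $(x',y')\in M_{x,y}$ and $(y',z')\in M_{y,z}$ always imply $(x',z')\in M_{x,z}$.

**Definition 3.** An *evaluating system* $\mathcal E$ for $\mathcal M$ consists of a set $\chi'$, a positive semidefinite kernel $k$ on $\chi'$, and a map $\gamma_x:\chi'_x\to\chi'$ for each $x\in\chi$.

**Definition 4.** The *mapping kernel* of $\mathcal M$ and $\mathcal E$ is

$$K(x,y)=\sum_{(x',y')\in M_{x,y}}k(\gamma_x(x'),\gamma_y(y')). \tag{4}$$

**Theorem 1** (Shin & Kuboyama, 2008, Theorem 2). *Every mapping system $\mathcal M$ satisfies either both or neither of the following conditions.*

1. *$\mathcal M$ is transitive.*
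2. *The mapping kernel of $\mathcal M$ and $\mathcal E$ is positive semidefinite for every evaluating system $\mathcal E$.*

The sets $\chi$ and $\chi'_x$ may be infinite, the sets $\chi'_x$ may overlap, and no reflexivity is assumed. Haussler's result for Eq. (1) is the case $M_{x,y}=\chi'_x\times\chi'_y$.

## 3. Proof of Theorem 1

### 3.1. Key Identity

Tag each component with its object: let $S=\{(x,x')\mid x\in\chi,\ x'\in\chi'_x\}$ and $\pi(x,x')=x$. Write

$$(x,x')\sim(y,y')\quad\text{when}\quad(x',y')\in M_{x,y}.$$

The relation $\sim$ on $S$ is symmetric, and it is transitive exactly when $\mathcal M$ is. Choosing the maps $\gamma_x$ is the same as choosing one map $\gamma:S\to\chi'$, with $\gamma(x,x')=\gamma_x(x')$.

For a finite set $F\subseteq\chi$, let $M_F$ be the restriction of $\sim$ to $\pi^{-1}(F)$. As a set of pairs, $M_F$ is the disjoint union of the tagged copies of $M_{x,y}$ for $x,y\in F$, so it is finite. For any real coefficients $(c_x)_{x\in F}$, Eq. (4) therefore gives

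$$\sum_{x,y\in F}c_xc_yK(x,y)=\sum_{(s,t)\in M_F}c_{\pi(s)}c_{\pi(t)}\,k(\gamma(s),\gamma(t)). \tag{5}$$

### 3.2. (1) Implies (2)

$K$ is symmetric because $k$ and $\sim$ are. By symmetry and transitivity, $s\sim t$ implies $s\sim s$. Thus $M_F$ is an equivalence relation on the finitely many elements that occur in it, and it is the disjoint union of the sets $C\times C$ over its classes $C$. The right-hand side of Eq. (5) is then

$$\sum_C\ \sum_{s,t\in C}c_{\pi(s)}c_{\pi(t)}\,k(\gamma(s),\gamma(t)),$$

and each inner sum is nonnegative by Eq. (3) for $k$. □

### 3.3. (2) Implies (1)

Let $u\sim v$ and $v\sim w$, where $u,v,w\in S$ need not be distinct. Writing $\delta_p:S\to\{0,1\}$ for the indicator function of $\{p\}$, take

$$\chi'=\mathbb R,\qquad k(a,b)=ab,\qquad\gamma=\delta_u-\delta_v+\delta_w.$$

This is an evaluating system, since the quadratic forms of $k$ are squares. Apply Eq. (5) with $F=\{\pi(u),\pi(v),\pi(w)\}$ and all $c_x=1$. For $p,q\in\{u,v,w\}$, the sum of $\delta_p(s)\delta_q(t)$ over $(s,t)\in M_F$ is $[p\sim q]$, that is, $1$ if $p\sim q$ and $0$ otherwise. Condition 2 and expansion of the product now give

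$$\begin{aligned}
0&\le\sum_{(s,t)\in M_F}\gamma(s)\gamma(t)\\
&=[u\sim u]+[v\sim v]+[w\sim w]-2[u\sim v]-2[v\sim w]+2[u\sim w]\\
&\le3-4+2[u\sim w].
\end{aligned}$$

Hence $u\sim w$. □
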